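# Deep Neural Cryptography on Real-Valued Data: Compact Input Sanitization Is Equivalent to Average-Case PPAD Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a deep neural network (DNN) can apply a digital cryptosystem to a real-valued input, it has to turn this input into bits. The difficulty is that rounding is discontinuous, while ReLU-based DNNs are continuous. The secure transformation of Gerault, Hambitzer, Ronen and Shamir outputs zeroes on the inputs it cannot round. This protects secret keys, but such inputs are trivial to find, and in a hash function they all collide. A network can instead offer several candidate roundings in separate output slots, but with $n$ inputs and at most $n$ slots, some input always defeats all of them.

We determine when such inputs can be made infeasible to find. Sanitizers with at most $n$ slots which resist efficient attackers who know the whole network exist if and only if PPAD is hard on average. In this case $n^\epsilon$ slots and Lipschitz constant $n^{1+\epsilon}$ suffice for every $\epsilon>0$, whereas Lipschitz constant $\Omega(n/\log n)$ is always necessary. Against attackers with only oracle access, one-way functions suffice. From PPAD hardness and digital collision resistance, we obtain hash functions which are collision resistant on well separated real inputs. Conversely, any such hash function implies that PPA is hard on average. The construction also shows that it is PPAD-complete to find even $T^\epsilon$ of the $T$ colors promised by Sperner's lemma, on a grid of side only $T^{1+\epsilon}$.

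**Keywords:** Deep neural cryptography, input sanitization, collision resistance, PPAD, Sperner's lemma.

## 1 Introduction

Gerault, Hambitzer, Ronen and Shamir [9] asked whether digital cryptosystems stay secure when they run on a DNN, whose inputs can be arbitrary real numbers. They broke the natural implementations of block ciphers, and then gave a transformation under which real-valued queries reveal nothing more about the key than binary ones. In their setting, honest users supply bits and only attackers supply reals. However, the images, measurements and embeddings that DNNs normally process are real-valued to begin with. In this paper we ask whether a DNN can perform cryptography on such data.

To see the difficulty, suppose that we apply the transformation of [9] to a hash function. The resulting network outputs zeroes whenever some input lies between $1/3$ and $2/3$, so $(\frac12,0,\dots,0)$ and $(\frac12,1,\dots,1)$ have the same digest. This does not contradict the theorem of [9], since there is no key to leak, but collision resistance is lost. Narrowing the unsafe range makes unsafe inputs rare, and leaves them just as easy to find.

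As noted in [9], no DNN can round all inputs. A natural response is to round the input in several ways, each in its own *slot*, with a weight which says whether the slot can be trusted. We call such a network a *sanitizer*, and an input on which no slot has full weight a *hole*. With $n+1$ slots it is easy to avoid holes, but hashing every slot then produces more numbers than we started with. With $n$ slots or fewer, Brouwer's fixed point theorem guarantees a hole. Moreover, by the Borsuk–Ulam theorem, every continuous map from $[0,1]^n$ to fewer than $n$ dimensions identifies two opposite points of the boundary.

**From Topological to Computational Obstacles.** These theorems say that bad inputs exist, and so does the pigeonhole principle for any digital hash function. The cryptographic question is whether they can be found. An attacker on a DNN has more tools than a digital one, since he can interpolate, bisect and follow gradients. We show that holes can nevertheless be hidden from him exactly when fixed points are hard to find.

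The main challenge is to do so with a small Lipschitz constant, which we call the *gain*. A network with exponential gain reacts to input changes that no analog device can resolve. With polynomial gain, only $O(\log n)$ fractional bits of each input have a noticeable effect, and we cannot hide a hole by making it tiny.

**Contributions.** Throughout, $\epsilon>0$ is an arbitrarily small constant. Our contributions are:

1. Proving that secure public sanitizers with at most $n$ slots exist if and only if PPAD is hard on average, and that in this case $n^\epsilon$ slots and gain $n^{1+\epsilon}$ suffice (see section 6). This gain is nearly optimal (see section 5).
2. Using such sanitizers to run any keyed functionality on real data, with perfect protection of the key and with no efficiently findable input on which it fails. When the attacker has only oracle access, one-way functions replace PPAD hardness (see section 7).
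3. Constructing hash functions with $n^\epsilon$ outputs which are collision resistant on well separated real inputs, from PPAD hardness and digital collision resistance (see section 8.1).
4. Showing that such hashing requires PPA to be hard on average, and that a blackbox transformation with a deterministic errorless security reduction needs a number of queries exponential in the digest length (see sections 8.2 and 8.3).
5. Proving that it is PPAD-complete to find $T^\epsilon$ adjacent points of different colors in a Sperner coloring with $T$ colors on a grid of side $T^{1+\epsilon}$, whereas this is easy on a grid of side $T/2$ (see section 9).

The results are asymptotic, and their constants are far too large for practical use. As in [9], networks are deterministic and use exact arithmetic.

## 2 Related Work

**Cryptography in Neural Networks**

The transformation of [9] is essentially a sanitizer with one slot, and we reuse its ideas of masking the outputs and proving security by simulation. Kim and Lee [14] attacked a floating-point version of it, an issue which we do not address. Bogdanov, Rosen, Vafa and Vaikuntanathan [4] constructed distance preserving hash functions on a bounded integer grid, and Benedetti et al. [3] studied collisions in single-layer networks. Both works use discrete inputs.

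**Rounding and Metastability**

The impossibility of continuous rounding is known in hardware design as metastability [16, 6]. The need for $n+1$ slots is a form of the $n$-dimensional Hex theorem, and our first attack follows Gale's proof of it [7]. Our second attack adapts a volume argument of Vander Woude et al. [22]. Using many shifted thresholds, so that most of them are safe, is a standard device [5].

**Hardness of Fixed Points**

The classes PPAD and PPA, where PPAD $\subseteq$ PPA, were defined by Papadimitriou [18]. Two results are closest to ours. Rubinstein [21], building on [11], proved that finding approximate fixed points in the Euclidean norm is PPAD-hard even for maps with a constant Lipschitz constant. This is our starting point. In terms of Sperner's lemma, it says roughly that it is hard to find all but a small constant fraction of the colors.

Gao, Roghani, Rubinstein and Saberi [8] recursively pasted copies of a hard instance to show that it is hard to find even three colors. Their grid is exponentially fine in the dimension, which in our setting means exponential gain. We also compose many copies of one instance, and get a polynomially small fraction of the colors on a grid of nearly linear side.

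## 3 Preliminaries

### 3.1 Basic Definitions and Notations

A DNN is a feedforward network of ReLUs and affine maps with rational coefficients. It can compute $\min$, $\max$, absolute values, and the projection $\mathrm{clip}_I$ onto an interval $I$. We apply these to vectors coordinatewise. We turn Boolean circuits into DNNs by using $\min$ for AND and $1-a$ for NOT, so that all wires stay in $[0,1]$ whenever the inputs do.

For $x\in\mathbb R^d$ we write $|x|=\max_i|x_i|$ and $\|x\|=(\frac1d\sum_i x_i^2)^{1/2}$. The *gain* of a function is its Lipschitz constant with respect to $|\cdot|$. Logarithms are in base 2.

Inputs range over $[0,M]^n$ for an integer $M\ge1$, where the unit is the desired quantization step. A *rounding* of $x$ is an integer vector $r$ with $|r-x|<2/3$. We encode it by $\ell=n\lceil\log(M+1)\rceil$ bits. When $M=1$, values up to $1/3$ must be rounded to 0 and values from $2/3$ on must be rounded to 1, as in [9].

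**Definition 1 (Slot).** *A slot on a box $X$ consists of a continuous weight $w:X\to[0,1]$ and a label $r$, which is a locally constant function on $\{x:w(x)>0\}$. The slot is full at $x$ if $w(x)=1$.*

**Lemma 1.** *Suppose that $w$ has gain at most $L$. If $w(x)>L|x-x'|$, then $w(x')>0$ and $r(x')=r(x)$. For every function $\varphi$ from labels to $[-1,1]$, the product $w\cdot\varphi(r)$, taken to be 0 where $w=0$, has gain at most $L$.*

*Proof.* If $w$ is positive on the segment from $x$ to $x'$, then $r$ is constant on it. Otherwise $w(x)+w(x')\le L|x-x'|$. Both claims follow. ∎

**Definition 2 (Sanitizer).** *A sanitizer with $k$ slots is a DNN which maps $x\in[0,M]^n$ to weights $w_s(x)\in[0,1]$ and vectors $\rho_s(x)\in[0,1]^\ell$, for $s\in[k]$. Whenever $w_s(x)>0$, the vector $\rho_s(x)$ must be the binary encoding of a rounding $r_s(x)$ of $x$. The gain of the sanitizer is the largest gain of a weight $w_s$. A hole is an input at which no slot is full.*

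By continuity, each $(w_s,r_s)$ is a slot. Our applications multiply whatever they compute from $r_s$ by $w_s$, so by Lemma 1 their outputs inherit the gain of the sanitizer.

We will twice need to *merge* slots. Suppose that a DNN computes weights $a_t\in[0,1]$ and vectors $\rho_t\in[0,1]^\ell$, and that at each input all the $\rho_t$ with $a_t>0$ are the same bit string. Set

$$w=\mathrm{ReLU}(2\max_t a_t-1),\qquad \rho=\min\big(1,\,2\max_t\min(a_t,\rho_t)\big).$$

Then $\rho$ is this string whenever $w>0$, and $w=1$ whenever some $a_t=1$. The gain at most doubles.

### 3.2 The Threat Model

The security parameter is $n$. Attackers are randomized circuits of polynomial size, and can use rational numbers of any polynomial length. A *family* of networks is a polynomial time sampler which outputs a network on input $1^n$. We assume that $M=M(n)$ is computable in time $\mathrm{poly}(n)$. Bounds on a family are meant for all large $n$.

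**Definition 3 (Secure Sanitizer).** *A family of sanitizers is secure if every attacker who receives the full description of the network outputs a hole with negligible probability. It is oracle-secure if this holds for attackers who can only make adaptive queries, each returning all the weights and the labels of the slots of positive weight.*

### 3.3 Fixed Point Problems

An End-of-Line instance consists of circuits $S,P:\{0,1\}^\nu\to\{0,1\}^\nu$ with $P(0)=0\ne S(0)$. A solution is a string $v$ with $P(S(v))\ne v$, or with $S(P(v))\ne v\ne0$. PPAD is the class of search problems which reduce to End-of-Line.

We say that PPAD is *hard on average* if some polynomial time sampler outputs, on input $1^\lambda$, an instance of size at most $\lambda$ which attackers of size $\mathrm{poly}(\lambda)$ solve with negligible probability. This follows, for example, from the subexponential hardness of LWE [13]. Hardness of PPA, the undirected analog, is defined in the same way.

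We use the following results. In the first one we have rescaled the cube.

**Fact 1 ([21], Theorem 1.4 and Section 3 of the full version).** *There are constants $L_0$ and $0<\epsilon_0\le1$ such that every End-of-Line instance of size $\lambda$ defines a map $f:[-1,1]^{m_0}\to[-1,1]^{m_0}$, with $m_0\le\mathrm{poly}(\lambda)$, which is $L_0$-Lipschitz with respect to $\|\cdot\|$. Deterministic polynomial time algorithms, with oracle access to $S$ and $P$, evaluate $f$ to any requested number of bits, and turn any rational $y$ with $\|f(y)-y\|\le2\epsilon_0$ into a solution.*

**Fact 2 (Margulis, Gabber–Galil; [12], Theorem 8.2).** *For every perfect square $T$ there is an explicit 8-regular multigraph on $T$ vertices whose second largest adjacency eigenvalue is at most $5\sqrt2$.*

**Fact 3 ([18, 1]).** *(a) Given a DNN $F:[0,1]^n\to[0,1]^n$, finding a rational $x$ with $|F(x)-x|\le1/3$ is in PPAD. (b) Given a circuit which labels $\{-N,\dots,N\}^m$ by $\pm1,\dots,\pm m$, with opposite labels on opposite boundary points, finding $u,u'$ with opposite labels and $|u-u'|\le1$ is in PPA.*

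## 4 The Natural Sanitizer

The simplest sanitizer tries $T$ different thresholds. For $t\in[T]$ let $\theta_t=\frac25+\frac{t-1/2}{5T}$, and define the *threshold slot* $(\omega_t,r_t)$ by

$$r_t(x)_i=\lfloor x_i+\theta_t\rfloor,\qquad \omega_t(x)=\mathrm{clip}_{[0,1]}\Big(20T\min_i\mathrm{dist}(x_i+\theta_t,\mathbb Z)-1\Big).$$

**Lemma 2.** *The threshold slots form a sanitizer of size $\mathrm{poly}(n,T,\log M)$ and gain at most $20T$, with $|r_t(x)-x|<3/5$. At every input, at most $n$ of them are not full. At integer inputs all of them are full.*

*Proof.* Slot $t$ is full unless some $x_i+\theta_t$ is at distance less than $1/(10T)$ from $\mathbb Z$. The thresholds lie in $(2/5,3/5)$ and are $1/(5T)$ apart. Hence each coordinate spoils at most one slot, and an integer coordinate spoils none. The bounds on the gain and on $|r_t(x)-x|$ are immediate.

To build the network, let $e=\lceil\log(M+1)\rceil$ and $v=x_i+\theta_t\in[0,2^e]$. The folds $v\leftarrow|v-2^j|$, for $j=e-1,\dots,0$, preserve the distance to $\mathbb Z$ and end in $[0,1]$, where this distance is $\min(v,1-v)$. This gives $\omega_t$. Starting again from the original $v$, for $j=e-1,\dots,0$ compute $\beta_j=\mathrm{clip}_{[0,1]}(20T(v-2^j))$ and set $v\leftarrow v-2^j\beta_j$. If $\omega_t>0$, then $v$ is more than $1/(20T)$ away from $\mathbb Z$, so the $\beta_j$ are exactly the bits of $r_t(x)_i$. ∎

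In particular, $T=n+1$ gives a sanitizer with gain $O(n)$ and no holes.

## 5 Attacking Sanitizers

We now show what goes wrong if we try to improve either parameter of the natural sanitizer. Saving even one slot exposes it to a fixed point computation.

**Lemma 3.** *Every sanitizer with $k\le n$ slots has a hole, and finding one is in PPAD.*

*Proof.* Restrict the inputs to $[0,1]^n$, so that the labels lie in $\{0,1\}^n$. Let slot $s$ push coordinate $s$ away from its rounded value:

$$F(x)_s=\mathrm{clip}_{[0,1]}\big(x_s+w_s(x)(1-2r_s(x)_s)\big)\qquad(s\le k),$$

and let $F(x)_i=x_i$ for $i>k$. This is a DNN, since the product of $w_s$ and a bit is their minimum. Suppose that slot $s$ is full. If $r_s(x)_s=0$, then $x_s<2/3$ and $F(x)_s=1$. If $r_s(x)_s=1$, then $x_s>1/3$ and $F(x)_s=0$. Thus every $x$ with $|F(x)-x|\le1/3$ is a hole, and Fact 3(a) applies. ∎

If the gain is small, random guessing is enough.

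**Lemma 4.** *No secure or oracle-secure family with $k$ slots has gain at most $L=n/(2\log 2k)$.*

*Proof.* Let $\delta=1/(2L)$. Since $k$ is polynomial, $\delta\le1/3$ for large $n$. Fix a slot, and let $A_r$ be the set of points of $[0,1]^n$ at which it has weight at least $1/2$ and label $r$. Let $C_r=\{z:0\le(1-2r_i)z_i<\delta\text{ for all }i\}$. The set $A_r+C_r$ lies in $[0,1]^n$, and by Lemma 1 all its points have label $r$. So these sets are disjoint for different $r$.

For nonempty $A_r$, the Brunn–Minkowski inequality gives

$$\mathrm{vol}(A_r+C_r)\ge(\mathrm{vol}(A_r)^{1/n}+\delta)^n\ge(1+\delta)^n\,\mathrm{vol}(A_r).$$

Hence $\sum_r\mathrm{vol}(A_r)\le(1+\delta)^{-n}\le2^{-\delta n}=1/(2k)$. With probability at least $1/2$, all the weights at a uniformly random point are therefore below $1/2$. Truncating such a point to precision $\delta$ gives a hole. ∎

## 6 Defenses and Security Proof

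We now show that these two attacks are essentially the only obstacles.

**Theorem 1 (Holes Reveal Solutions).** *For every $\epsilon>0$ there is a constant $C$ with the following property. Given $n$, $M$ and an End-of-Line instance of size at most $\lambda$, where $\lambda\ge2$, one can construct in time $\mathrm{poly}(\lambda,n,\log M)$ a sanitizer for $[0,M]^n$ with at most $\lambda^C$ slots and gain at most $\lambda^Cn^{1+\epsilon}$, such that any rational hole yields a solution in polynomial time. Extracting the solution, and evaluating the weights and labels at a rational point, need only oracle access to $S$ and $P$.*

The construction has three main parts:

1. An *arbiter*, which makes many binary decisions at once. Any single decision can be forced into an undecided state, but forcing a fixed small fraction of them reveals a solution.
2. A *tournament*, which uses the arbiter to shrink the list of threshold slots. Each of its $O(\log n)$ rounds multiplies the Lipschitz constant by a constant, so the total gain is polynomial.
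3. A *selector*, which runs many small tournaments side by side, and reduces the gain to nearly linear.

Let $f$ be the map of Fact 1, and call $y$ *near-fixed* if $\|f(y)-y\|\le\epsilon_0$. Any sufficiently close rational approximation of a near-fixed point yields a solution. We call a map *computable* if it can be evaluated at rational points to any requested number of bits in deterministic polynomial time, with oracle access to $S$ and $P$.

### 6.1 The Arbiter

Call a coordinate of $z\in[-1,1]^d$ *decided* if it equals $\pm1$. Fact 1 only ensures that $f$ moves some small constant fraction of the coordinates. We need to decide almost all of them, and the attacker chooses which ones start out undecided.

**Lemma 5 (Arbiter).** *For every constant $0<\eta<1$ there are $d\le\mathrm{poly}(\lambda)$, a map $G:[-1,1]^d\to[-1,1]^d$, and a constant number of maps $y_1,\dots,y_K:[-1,1]^d\to[-1,1]^{m_0}$, all computable and $O(1)$-Lipschitz with respect to $\|\cdot\|$, such that:*

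1. *If $z_i=\pm1$, then $G(z)_i=z_i$.*
2. *If more than $\eta d$ coordinates of $G(z)$ are undecided, then some $y_j(z)$ is near-fixed.*

*Proof.* We treat the undecided coordinates as a corrupted encoding of a point $y$, decode it, and push these coordinates away from the encoding of $f(y)$. We may assume that $\eta$ and $\epsilon_0$ are rational.

*The code.* Choose integers $J$ and $Q$ with $(1-3\epsilon_0^2/16)^J\le\eta/4$ and $Q\ge4/\eta$. Index $d=(m_0Q)^J$ coordinates by the tuples $i=(j_1,\dots,j_J,a_1,\dots,a_J)\in[m_0]^J\times[Q]^J$, and define the linear map

$$(Ev)_i=\frac1{2JQ}\sum_{l=1}^J a_lv_{j_l}.$$

This is a real version of the usual direct sum code. By the triangle inequality, $|Ev|\le|v|/2$ and $\|Ev\|\le\|v\|/2$. Let $\beta=\epsilon_0/(8JQ)$. We claim that

$$|v|\le2\ \text{ and }\ \|v\|>\epsilon_0\quad\Longrightarrow\quad\#\{i:|(Ev)_i|<\beta\}\le\eta d/2.\tag{1}$$

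Indeed, more than a $3\epsilon_0^2/16$ fraction of the indices $j$ satisfy $|v_j|\ge\epsilon_0/2$. So a random tuple contains such an index $j_l$, except with probability $\eta/4$. When we fix everything except $a_l$, the $Q$ possible values of $(Ev)_i$ are at least $2\beta$ apart, and at most one of them lies in $(-\beta,\beta)$. This proves (1).

*The decoder.* Let $\mu=\eta\beta^2/100$. For $z\in[-1,1]^d$, let $y(z)$ be the unique minimizer over $[-1,1]^{m_0}$ of

$$\Psi_z(y)=\frac1d\sum_i(1-|z_i|)\big(z_i-(Ey)_i\big)^2+\mu\|y\|^2.$$

Decided coordinates have coefficient zero, and act as erasures. This is a convex quadratic program, so $y(z)$ is computable [15].

To bound its Lipschitz constant, take gradients with respect to the inner product of $\|\cdot\|$. For $|c|\le1/2$, the function $t\mapsto(1-|t|)(t-c)$ is $\frac32$-Lipschitz on $[-1,1]$. The adjoint of $E$ has norm at most $1/2$. Hence $\|\nabla\Psi_z(y)-\nabla\Psi_{z'}(y)\|\le\frac32\|z-z'\|$ for all $y$ in the cube. For $y=y(z)$ and $y'=y(z')$, strong convexity and the two optimality conditions give

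$$2\mu\|y-y'\|^2\le\langle\nabla\Psi_z(y)-\nabla\Psi_z(y'),y-y'\rangle\le\langle\nabla\Psi_{z'}(y')-\nabla\Psi_z(y'),y-y'\rangle.$$

Thus $y(\cdot)$ is $(1/\mu)$-Lipschitz.

*The push.* Let $u(z)=Ef(y(z))$, so that $|u(z)|\le1/2$, and define

$$\Phi(z)=\mathrm{clip}_{[-1,1]}\Big(z+\frac2\mu\big(z-u(z)\big)\Big).$$

The map $\Phi$ leaves decided coordinates unchanged, and decides every coordinate with $|z_i-u(z)_i|\ge\mu$. Let $K=\lceil1/\mu\rceil$, $G=\Phi^K$ and $y_j=y\circ\Phi^{j-1}$. These maps are computable and $O(1)$-Lipschitz, and property 1 holds.

Suppose that more than $\eta d$ coordinates are undecided at the end. One of the $K$ iterations decides at most $\mu d$ new coordinates. Write $z$ for the input of this iteration, and let $y=y(z)$ and $u=Ef(y)$. Let $U$ be the set of coordinates which are still undecided after it, so that $\#U>\eta d$. For $i\in U$ we have $|z_i-u_i|<\mu$, and hence $1-|z_i|\ge1/4$.

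We bound $\Psi_z(f(y))$ by separating the coordinates in $U$, the newly decided coordinates, and the last term:

$$\Psi_z(y)\le\Psi_z(f(y))\le\mu^2+\tfrac94\mu+\mu\le5\mu.$$

Consequently,

$$\frac1d\sum_{i\in U}\big(u_i-(Ey)_i\big)^2\le2\mu^2+8\Psi_z(y)\le42\mu<\frac{\eta\beta^2}2.$$

If $y$ were not near-fixed, then (1) with $v=f(y)-y$ would give more than $\eta d/2$ terms of size at least $\beta^2$ in this sum, which is a contradiction. ∎

### 6.2 The Tournament

Fix $\eta=1/250$, and let $L_G$ be the Lipschitz constant of $G$. In this subsection slots are just functions. We turn them into a DNN in section 6.3.

A *match* takes a list of pairs of slots, whose length is a multiple of $d$, and produces one slot from each pair. Let $a_i$ and $a_i'$ be the weights in pair $i$. Set $z_i=\mathrm{clip}_{[-1,1]}(2(a_i-a_i'))$, and obtain $g$ by applying $G$ to each block of $d$ coordinates of $z$. The new slot has weight

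$$c_i=\max\big(\min(2a_i,\,g_i),\ \min(2a_i',\,-g_i)\big)\in[0,1].$$

It takes the label of the *winner*, which is the first slot if $g_i>0$ and the second if $g_i<0$. When $c_i>0$, we have $|g_i|\ge c_i$, and the winner has weight at least $c_i/2$. So the new label is well defined and locally constant.

Crucially, *if the pair contains a full slot and $g_i$ is decided, then the new slot is full.* Suppose by symmetry that $g_i=1$. Property 1 gives $z_i\ne-1$, so $a_i>a_i'-1/2$. Since $a_i=1$ or $a_i'=1$, we get $a_i>1/2$ and $c_i=1$.

**Lemma 6 (Tournament).** *There are $d^2$ slots on $[0,M]^n$ whose weights are computable and have gain at most $\Lambda=\mathrm{poly}(n,\lambda)$, and whose labels are integer vectors within distance $3/5$ of the input. At a rational input, the label of any slot of weight at least $1/2$ can be found in polynomial time. A rational input at which no slot is full yields a solution in polynomial time.*

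*Proof.* Start with $T_0=4^jd^2$ threshold slots, where $j\ge0$ is the least integer for which $T_0\ge2n$. Then $j=O(\log n)$, and by Lemma 2 at least half of the slots are full at every input. We perform $j$ rounds, each of which turns $T$ slots into $T/4$ slots as follows:

1. Run a match on the $8T$ directed edges of the graph of Fact 2.
2. Five times, split the current list into consecutive pairs and run a match on them.

Each $T$ is a square, and each number of pairs is a multiple of $d$. The expander keeps failures from accumulating, as it does in fault tolerant circuits [19].

*Full slots survive.* Consider an input at which every call to $G$ leaves at most $\eta d$ coordinates undecided. Suppose that a fraction $\gamma\le1/2$ of the slots are not full at the start of a round. Decomposing the indicator vector of this set along the constant vector shows that the fraction of directed edges with both ends in it is at most

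$$\gamma^2+\tfrac{5\sqrt2}8\gamma(1-\gamma)\le0.4725.$$

In a split into consecutive pairs, the fraction of pairs with no full slot is at most the fraction of slots which are not full. Each of the six matches adds at most $\eta$ to this fraction, so at the end of the round it is at most $0.4725+6\eta<1/2$. By induction, at least half of the final slots are full.

*The gain.* Measure the input by $|\cdot|$ and the vector of weights by $\|\cdot\|$. The initial Lipschitz constant is at most $20T_0$. Suppose that the weights entering a match change by $\Delta$ in norm. For both kinds of pairing, each of $a$ and $a'$ then changes by at most $\sqrt2\Delta$. So $c$ changes by at most $(2+2L_G)\cdot2\sqrt2\Delta\le6(1+L_G)\Delta$. Passing to a single one of the $d^2$ final weights costs a factor $d$. We can thus take $\Lambda=20T_0d\,(6+6L_G)^{6j}$, which is polynomial.

*The algorithms.* We composed $O(\log n)$ computable $O(1)$-Lipschitz maps, so approximation errors grow by a polynomial factor, and all the intermediate values are computable. If a final slot has weight at least $1/2$, then every $g_i$ along its chain of winners has absolute value at least $2^{-6j-1}$. We can therefore determine these signs, and trace the label back to a threshold slot.

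If no final slot is full, then some call $G(z)$ leaves more than $\eta d$ coordinates undecided. We approximate $y_1(z),\dots,y_K(z)$ for all the calls, apply Fact 1 to each of them, and check which result is a solution. By Lemma 5, one of them is. ∎

### 6.3 Implementing the Tournament as a DNN

The tournament need not be piecewise linear. However, the network is free to use $n+1$ slots internally, so it can run the tournament digitally on nearby points of a fine grid.

**Lemma 7.** *There is an absolute constant $c$ such that Theorem 1 holds with at most $\lambda^c$ slots and gain at most $(n\lambda)^c$.*

*Proof.* Let $N=\max(10,\lceil3\Lambda\rceil)$. On input $v\in\{0,\dots,NM\}^n$, a Boolean circuit $A$ estimates the $d^2$ weights of Lemma 6 at $v/N$ to within $1/8$. It outputs the first index $s$ whose estimate is at least $3/4$, together with its label, or $\bot$ if there is none. The chosen slot has weight at least $5/8$, and $A$ outputs $\bot$ only if no slot is full.

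On input $x$, the network applies Lemma 2 with $T=n+1$ to $Nx$, and gets slots $(\omega_t,v_t)$. It runs $A$ on each $v_t$. Let $a_{t,s}$ be the minimum of $\omega_t$ and the wire which indicates that $A(v_t)$ chose $s$. By Lemma 1, $a_{t,s}$ has gain at most $20(n+1)N$ as a function of $x$.

If $a_{t,s}$ and $a_{t',s}$ are both positive, then

$$\Lambda\,|v_t/N-v_{t'}/N|<\frac{6\Lambda}{5N}<\frac58,$$

so Lemma 1 shows that $A(v_t)$ and $A(v_{t'})$ have the same label. This label is within $\frac35+\frac3{5N}<\frac23$ of $x$. For each $s$ we can therefore merge over $t$, which gives a sanitizer with $d^2$ slots and gain at most $40(n+1)N$.

At every input some $\omega_t$ equals 1. If the input is a hole, then $A(v_t)=\bot$ for this $t$, and Lemma 6 extracts a solution from $v_t/N$. ∎

### 6.4 Making the Gain Nearly Linear

Gains multiply in the tournament because each round reads the output of the previous one. We avoid this by placing small sanitizers at the nodes of a tree, in such a way that none of them reads the output of another.

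**Lemma 8 (Selector).** *Let $\tau\ge1$ be a constant integer, and let $R=\lceil T^{1/\tau}\rceil$. There are a set $\Sigma$ of size at most $\lambda^{c\tau}$ and a DNN, constructible in time $\mathrm{poly}(T,\lambda)$, which computes functions $a_{\sigma,t}:[0,1]^T\to[0,1]$ of gain at most $4\tau(R\lambda)^c$, for $\sigma\in\Sigma$ and $t\in[T]$. Whenever $\max_tp_t=1$:*

1. *For each $\sigma$, at most one $t$ has $a_{\sigma,t}(p)>0$, and this $t$ satisfies $p_t>2/3$.*
2. *If $p$ is rational and no $a_{\sigma,t}(p)$ equals 1, then $p$ yields a solution in polynomial time.*

*Proof.* Write $p$ on the leaves of an $R$-ary tree of depth $\tau$, padding with zeroes. Give each node $v$ the value $p_v$ of the largest leaf below it. At each internal node, apply the sanitizer of Lemma 7 for $[0,4\tau]^R$ to $4\tau$ times the vector of its children's values. Let $k_0\le\lambda^c$ be its number of slots.

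A slot of positive weight *nominates* the first child with the largest rounded value. Rounding moves each coordinate by less than $2/3$, so the nominated child has value greater than $p_v-1/(3\tau)$. For a child $v'$ of $v$, let $e_s(v,v')$ be the weight of slot $s$ at $v$ if this slot nominates $v'$, and 0 otherwise. This is the minimum of the weight and the output of a Boolean circuit. Each $p_v$ has gain at most 1, so by Lemma 1, $e_s(v,v')$ has gain at most $4\tau(R\lambda)^c$.

Let $\Sigma=[k_0]^\tau$. If $v_0,\dots,v_\tau$ is the path from the root to leaf $t$, define

$$a_{\sigma,t}=\min_{1\le j\le\tau}e_{\sigma_j}(v_{j-1},v_j).$$

Taking a minimum does not increase the gain. A slot nominates only one child, so for each $\sigma$ at most one leaf has $a_{\sigma,t}>0$. Its value exceeds $1-\tau/(3\tau)=2/3$, and in particular it is not a padding leaf.

If no sanitizer in the tree is at a hole, then we can walk down from the root, following a full slot at each node. This gives $\sigma$ and $t$ with $a_{\sigma,t}=1$. Otherwise Lemma 7 provides a solution. ∎

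*Proof of Theorem 1.* Take $T=n+1$ threshold slots, and apply Lemma 8 with $\tau=\lceil c/\epsilon\rceil$ to $p=(\omega_t(x))_t$, whose maximum is always 1. For each $\sigma$, merge over $t$ the weights $a_{\sigma,t}(p)$ with the encodings of $r_t(x)$. By property 1 the result is a sanitizer, and by property 2 its holes yield solutions.

It has at most $\lambda^{c\tau}$ slots and gain at most $160\tau(n+1)(R\lambda)^c$, where $R^c\le2^c(n+1)^\epsilon$. Both bounds have the required form. Its weights and labels, and the extracted solution, depend on $S$ and $P$ only through the oracle algorithms of Fact 1. ∎

### 6.5 The Equivalence

**Theorem 2 (Main Theorem).** *The following statements are equivalent:*

*(a) PPAD is hard on average.*

*(b) There is a secure family of sanitizers for $[0,1]^n$ with at most $n$ slots, of any gain.*

*(c) For every $\epsilon>0$ and every $M(n)$, there is a secure family of sanitizers for $[0,M]^n$ with at most $n^\epsilon$ slots and gain at most $n^{1+\epsilon}$.*

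*Proof.* Assume (a). Apply Theorem 1 with $\epsilon/2$ to a hard instance with $\lambda=\lfloor n^{\epsilon/(2C)}\rfloor$. The parameters are as in (c), and an attacker of size $\mathrm{poly}(n)=\mathrm{poly}(\lambda)$ who finds a hole solves the instance. Clearly (c) implies (b). Given (b), sample a sanitizer and apply the reduction of Lemma 3. Any solution of the resulting End-of-Line instance gives a hole, which proves (a). ∎

## 7 Keyed Functionalities on Real-Valued Data

Let $\mathcal B$ be a keyed binary primitive with $\ell$ input bits, and let $\mathcal D$ be any DNN which agrees with it on binary inputs. Take a sanitizer with $k$ slots and gain $L$, and add to it the threshold slot with $T=1$. The network $\mathcal D^*$ outputs, for each slot,

$$w_s\qquad\text{and}\qquad c_s=\min\big(w_s,\ \mathrm{ReLU}(\mathcal D(\rho_s))\big).$$

**Theorem 3 (Secure Transformation).** *The network $\mathcal D^*$ has gain at most $\max(L,20)$, and satisfies:*

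1. ***Correctness.*** *At every integer input, $\max_sc_s=\mathcal B(x)$.*
2. ***Security.*** *Given the sanitizer, its output at any real $x\in[0,M]^n$ can be perfectly simulated with at most $k+1$ queries to $\mathcal B$, all at roundings of $x$.*
3. ***Availability.*** *Unless $x$ is a hole, some slot has $w_s=1$ and $c_s=\mathcal B(r)$ for a rounding $r$ of $x$.*

*Proof.* If $w_s=0$, then $c_s=0$, whatever $\mathcal D$ does. Otherwise $\rho_s$ is binary and $c_s=w_s\,\mathcal B(r_s)$. This gives security and availability, and Lemma 1 gives the gain. An integer input is its own only rounding, and the added slot is full there, which gives correctness. ∎

With a secure sanitizer, no efficient attacker can find an input on which $\mathcal D^*$ fails. When the attacker has only oracle access, as in [9], we can make the sanitizer part of the secret key and use a standard symmetric assumption.

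**Theorem 4.** *If one-way functions exist, then for every $\epsilon>0$ and every $M(n)$ there is an oracle-secure family of sanitizers with at most $n^\epsilon$ slots and gain at most $n^{1+\epsilon}$.*

*Proof.* One-way functions give a strong pseudorandom permutation $\pi$ on $\nu$ bits [10]. Let $S$ and $P$ describe the single line $v_i=\pi(i)\oplus\pi(0)$, for $0\le i<2^\nu$. Its only solution is the last vertex. Apply Theorem 1 with $\epsilon/2$, taking $\nu$ to be a sufficiently small power of $n$.

We can answer the attacker's queries, and extract a solution from his hole, with $q=\mathrm{poly}(n)$ oracle calls to $S$ and $P$. Replacing $\pi$ by a random permutation changes the success probability negligibly. Count the final answer as one more call. A call on a string which has not appeared before lands at a uniformly random unused position of the line, and each call advances by at most one step. So reaching the last vertex requires such a call to land among the last $q+1$ positions. This has probability at most $(q+1)^2/(2^\nu-2q-1)$, which is negligible. ∎

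## 8 Hashing Real-Valued Data

A continuous function maps nearby inputs to nearby outputs, so collision resistance can only concern well separated inputs.

**Definition 4 (Analog Hash Function).** *An analog collision of $h:[0,M]^n\to\mathbb R^m$ is a pair $x,x'$ with no common rounding and with $|h(x)-h(x')|<1$. An analog hash function is a family of DNNs with $m<n$ outputs for which every attacker, given the network, finds an analog collision with negligible probability.*

The definition covers every two distinct integer inputs, and every two real inputs at distance at least $4/3$.

### 8.1 A Secure Construction

**Theorem 5.** *If PPAD is hard on average and collision resistant hash functions exist, then for every $0<\epsilon<1$ and every $M(n)$ there is an analog hash function with at most $n^\epsilon$ outputs and gain at most $n^{1+\epsilon}$.*

*Proof.* Take a secure sanitizer from Theorem 2 with parameter $\epsilon/2$. By standard domain extension, there is a collision resistant $H$ from $\ell$ bits to at most $n^{\epsilon/2}$ bits. Compute $c_s$ as in section 7 with $\mathcal B=H$, without the added slot. Output, for all $s$, the vector

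$$2c_s-w_s=w_s\,(2H(r_s)-1).$$

Lemma 1 bounds the gain. Let $x,x'$ be an analog collision. Except with negligible probability, $x$ is not a hole, so some slot $s$ is full at $x$, and its outputs there are $\pm1$. At $x'$ these outputs are nonzero and have the same signs. Hence $w_s(x')>0$ and $H(r_s(x'))=H(r_s(x))$. Since $x$ and $x'$ have no common rounding, this is a collision of $H$. ∎

### 8.2 Attacking Arbitrary Implementations

Digital collision resistance is necessary for these parameters, since $x\mapsto\lfloor h(x)-h(0)\rfloor$ is compressing and collision resistant on $\{0,1\}^n$. A topological assumption is necessary as well, however the network is built.

**Theorem 6.** *Finding an analog collision of a given DNN with $m<n$ outputs is in PPA. Thus analog hash functions exist only if PPA is hard on average.*

*Proof.* Compute from the coefficients of the network an integer $N$ which exceeds its gain. For $u\in\{-N,\dots,N\}^m$, let

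$$z=(u/N,\ 1-|u|/N,\ 0,\dots,0),\qquad x^\pm=(\mathbf 1\pm z)/2,\qquad g(u)=h(x^+)-h(x^-).$$

Since $|z|\ge1/2$, the points $x^\pm$ have no common rounding. On the boundary of the grid, $g(-u)=-g(u)$.

Label $u$ by the first coordinate of $g(u)$ of largest absolute value, together with its sign. If $g(u)=0$, use $\pm1$ according to the sign of the first nonzero entry of $u$, and $+1$ if $u=0$. Fact 3(b) provides adjacent $u,u'$ with labels $+j$ and $-j$. Then $|g(u)|\le g(u)_j-g(u')_j<1$, so $u$ gives an analog collision. ∎

### 8.3 Limits of Blackbox Transformations

The transformation of [9] has a deterministic, errorless security proof which holds for every primitive. One could hope for a similar transformation for hashing, in which every analog collision reveals a digital one. We rule this out by adapting the method of Beame et al. [2]. We need two further results.

**Fact 4 (Parity form of Borsuk–Ulam; see [17], Section 2.2).** *Let $g$ be an odd map from a centrally symmetric triangulated $m$-sphere to $\mathbb R^m$, which is affine on each simplex and has no zero on any $(m-1)$-simplex. Then $g$ has a zero in an odd number of opposite pairs of $m$-simplices.*

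**Fact 5 (Razborov [20]).** *Consider variables $X_{uv}$, where $u$ takes more than $V$ values and $v$ takes $V$ values. The function axioms are $1-\sum_vX_{uv}$, $X_{uv}^2-X_{uv}$, and $X_{uv}X_{uv'}$ for $v\ne v'$. The collision axioms are $X_{uv}X_{u'v}$ for $u\ne u'$. If over some field 1 is a sum of polynomial multiples of these axioms, each multiple having degree at most $\Delta$, then $\Delta\ge V/2+1$.*

**Theorem 7.** *Let $1\le b,m<n$. Suppose that every $H:\{0,1\}^n\to\{0,1\}^b$ is assigned a continuous $h^H:[0,1]^n\to\mathbb R^m$, whose value at any point can be computed deterministically with $q$ queries to $H$. Suppose also that a deterministic extractor, for every $H$ and every analog collision of $h^H$, finds a collision of $H$ with $q$ queries. Then, regardless of running times,*

$$(2m+3)\,q\ge2^{b-1}-1.$$

The first hypothesis covers any fixed network built around $q$ blackbox copies of an implementation of $H$, since we can plug in the implementation of [9], which is simulated with one query.

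*Proof.* For $z$ on the boundary of $[-1,1]^{m+1}$, padded with zeroes, let $x^\pm(z)=(\mathbf 1\pm z)/2$ and $g^H(z)=h^H(x^+(z))-h^H(x^-(z))$. There are finitely many $H$. So we can fix a centrally symmetric triangulation on whose simplices every $g^H$ varies by less than $1/2$.

Add to the values at the vertices a generic odd perturbation of norm less than $1/2$, the same for all $H$, and interpolate affinely to get $\hat g^H$. The values at the vertices of each $(m-1)$-simplex are linearly independent, so Fact 4 applies. If $\hat g^H$ has a zero in a simplex, then $|g^H(z)|<1$ at each vertex $z$ of that simplex, and $x^\pm(z)$ is an analog collision.

Choose one $m$-simplex from each opposite pair, and build a decision tree for it. The tree evaluates $g^H$ at the $m+1$ vertices, and rejects if $\hat g^H$ has no zero in the simplex. Otherwise it runs the extractor on the collision at the first vertex, queries the two strings which are returned, and accepts. Its depth is at most $\Delta=(2m+3)q+2$, and we may assume that it never repeats a query. For every $H$, an odd number of these trees accept.

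Let $X_{uv}$ indicate that $H(u)=v$. Let $Z$ be the sum over $\mathbb F_2$ of the monomials which describe the accepting paths of all the trees. Each of these monomials has degree at most $\Delta$ and is a multiple of a collision axiom. Moreover, $1-Z$ vanishes for every $H$.

Without raising the degree, the function axioms let us eliminate from $1-Z$ the variables $X_{u0}$, and then all products of two variables with the same $u$. The remaining monomials are linearly independent as functions of $H$, so their coefficients are zero. Thus $1=Z+(1-Z)$ is a sum of multiples of the axioms of degree at most $\Delta$. Fact 5 with $V=2^b$ completes the proof. ∎

## 9 A Nearly Sharp Threshold for Sperner's Lemma

The selector also answers a question which does not involve networks. Consider the grid of points $p\in\mathbb Z_{\ge0}^T$ with $\sum_tp_t=N$. A *Sperner coloring* gives each point a color $t$ with $p_t>0$. Two points are *adjacent* if $|p-p'|\le1$. Sperner's lemma guarantees $T$ pairwise adjacent points of different colors, and finding them is in PPAD [18].

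When $N\le T/2$, it is easy to find more than $T/2$ such points. All the 0/1 points are adjacent, and we can repeatedly choose one whose support avoids the colors seen so far. On a slightly finer grid, the situation is completely different.

**Theorem 8.** *For every rational $0<\epsilon<1$, the following problem is PPAD-complete. Given a circuit computing a Sperner coloring with $T$ colors and $N=\lceil T^{1+\epsilon}\rceil$, find $\lceil T^\epsilon\rceil$ pairwise adjacent points of different colors.*

*Proof.* The problem is a relaxation of one in PPAD. For hardness, apply Lemma 8 with $\tau=\lceil2c/\epsilon\rceil$ to a given End-of-Line instance. The gain is at most $4\tau(2\lambda)^cT^{\epsilon/2}$. If $T$ is a large enough fixed power of $\lambda$, then both the gain and the size of $\Sigma$ are smaller than $T^\epsilon$.

For a grid point $p$, let $\bar p=\min(1,Tp/N)$, whose largest coordinate is 1. If some $a_{\sigma,t}(\bar p)$ equals 1, take the first such pair $(\sigma,t)$, and give $p$ the *type* $\sigma$ and the color $t$. By property 1, $p_t>0$. Otherwise, color $p$ by its first positive coordinate.

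Suppose that adjacent points $p,p'$ have the same type $\sigma$, and that $p$ has color $t$. Since $|\bar p-\bar p'|\le T^{-\epsilon}$, we have $a_{\sigma,t}(\bar p')>0$. By property 1, $p'$ also has color $t$. There are fewer than $T^\epsilon$ types, so every solution contains a point with no type. By property 2, this point solves the End-of-Line instance. ∎

## 10 Conclusion

We asked whether a DNN can turn arbitrary real inputs into bits on which it can safely run cryptography. With at most $n$ slots it must fail somewhere. We showed that its failures can be hidden from attackers who know the network exactly when PPAD is hard on average, and that this can be done with $n^\epsilon$ slots and nearly optimal gain.

For analog hashing our characterization is not exact: alongside digital collision resistance, PPAD hardness is sufficient and PPA hardness is necessary. Closing this gap, and finding constructions with practical constants, remain open.
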